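# The Definability of Quantifiers in Higher-Order Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the quantifiers of higher-order logic programming can be defined inside the language, under the semantics of Bogaerts et al. (2024). We show that over every universe, finite or infinite, each program of order $k$ can be rewritten into one of order at most $k+2$ that has no existential variables and has the same well-founded and stable models. Programs with function symbols and without existential variables therefore express all of higher-order arithmetic. Whether fewer orders suffice depends on set theory. Consider programs with input predicates over the natural numbers, under the well-founded semantics. If ZFC is consistent, it does not prove for any $k\ge 2$ that existential predicate variables can be removed within order $k+1$, and for $k=2$ this statement is independent of ZFC. Finally, we consider second-order programs without existential predicate variables whose recursive definitions keep their predicate parameters fixed and are nested at most $d$ deep. Such a program can define the quantifier over sets of numbers, with suitable second-order built-ins, if and only if $2^{\aleph_0}\le\aleph_d$. For $d=1$ this is the continuum hypothesis.

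## 1 Introduction

Higher-order logic programming with negation has acquired a substantial semantic theory. Bogaerts et al. (2024) used Approximation Fixpoint Theory (Denecker et al. 2004) to give the language $\mathcal{HOL}$ stable and well-founded models, and Charalambidis et al. (2025) determined the expressive power of its function-free programs. A prominent source of this power is the *existential predicate variable*, which occurs only in the body of a rule and ranges over all relations of its type. Programs that avoid such variables, called *definitional* after Wadge (1991), look much more modest. They only pass around relations that they have received or constructed.

On finite universes the difference is only apparent, since Charalambidis et al. (2025) remove existential predicate variables by enumerating relations. Bogaerts et al. remark that their semantics extends easily to function symbols. In that setting, however, there are uncountably many relations and enumeration is no longer available. One would expect definitional programs to become far weaker than the full language.

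In this paper we show that they do not, and we investigate what it costs to do without quantifiers. Our results are the following.

1. Over every universe, all existential variables can be eliminated at the cost of two orders. The well-founded model and the stable models are preserved (Theorem 4.1).
2. For programs with input predicates over the natural numbers, under the well-founded semantics, ZFC does not prove that one extra order suffices, at any order $k\ge2$. For second-order programs the question is independent of ZFC (Theorem 5.3). Both statements assume that ZFC is consistent.
3. For definitional second-order programs whose recursion keeps its predicate parameters fixed, and with arbitrary second-order built-ins, the least nesting depth at which the quantifier over sets of numbers is definable is $d$ exactly when $2^{\aleph_0}=\aleph_d$ (Theorem 6.1).

All three results come from the rule by which $\mathcal{HOL}$ evaluates a call on a partially defined argument: the call is evaluated on every two-valued extension of the argument. On its own this is a one-sided test, which returns *undefined* as soon as two extensions disagree. Our main observation is that, inside a recursion, the test computes the least solution of an arbitrary condition whenever one exists. At high types least solutions are plentiful and yield every quantifier. At low types a program must single out a witness, and this is where set theory enters.

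Section 2 presents the idea on an example and Section 3 recalls the semantics. Sections 4 to 6 contain the three results. The proofs are in the appendices.

## 2 A Motivating Example

Listing 1 defines extensional equality and the existential quantifier for an arbitrary type $\rho$. The variables `Y`, `Z` and `S` range over sets of objects of type $\rho$, and `F` ranges over sets of such sets. Every variable in a body also occurs in the head.

*Listing 1. A quantifier without existential variables.*
```
1  has Y F    :- F Y.
2  keep Y F Z :- F Z.
3  keep Y F Z :- ~(has Y F).
4  eq Y Z     :- keep Y (eq Y) Z.
5  empty W    :- empty W.
6  exists S   :- ~(eq empty S).
```

By Lines 1–3, the set `keep Y F` is `F` if `F` contains `Y`, and is everything otherwise. Now fix `Y` and consider Line 4. Initially `eq Y` is completely undefined, so the call is evaluated on every `F`. In each case the result contains `Y`, and so `eq Y Y` becomes true. No other atom becomes true, because the singleton of `Y` is one of the candidates for `F`.

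The well-founded construction next asks which further atoms can be supported, starting from the true ones. Since `keep Y` maps the singleton of `Y` to itself, there are none. All remaining atoms `eq Y Z` become false.

Thus `eq` is two-valued and denotes equality, and Line 6 makes `exists S` true precisely when `S` is non-empty. The argument does not depend on the size of the universe. It does use high types: if $\rho$ is the type of sets of individuals, then `keep` has order four.

## 3 $\mathcal{HOL}$ and Its Three-Valued Semantics

We recall the definitions of Bogaerts et al. (2024), allowing function symbols and built-in predicates. Predicate types $\pi$ and argument types $\rho$ are given by
$$\pi ::= o \mid \rho\to\pi, \qquad \rho ::= \iota\mid\pi .$$
Terms are formed from variables and constants by application. A rule has the form $\mathsf p\ \mathsf R_1\cdots\mathsf R_n\leftarrow \mathsf L_1,\dots,\mathsf L_m$. The $\mathsf R_i$ are distinct variables, and each $\mathsf L_j$ is a term of type $o$, the negation of such a term, or an equality between individuals. A program is a finite set of rules.

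**Definition 3.1.** A variable of a rule is *existential* if it does not occur in the head. A program is *definitional* if all its existential variables have type $\iota$.

As in Charalambidis et al. (2025), $\iota$ has order $0$, $o$ has order $1$, and $\rho\to\pi$ has order $\max(\mathrm{order}(\rho)+1,\mathrm{order}(\pi))$. A program has order at most $k$ if its predicate constants have order at most $k$ and its variables have order at most $k-1$.

A *structure* consists of a non-empty universe $U$, meanings for the individual constants and function symbols, and two-valued meanings for certain *built-in* predicates, which do not occur in heads. A program *over* $\mathbb N$ has the Herbrand universe generated by zero and successor.

The two-valued domains are $[\![\iota]\!]=U$, $[\![o]\!]=\{\mathit{true},\mathit{false}\}$, and the full function spaces. A *three-valued object* of type $\rho_1\to\dots\to\rho_n\to o$ maps tuples of two-valued arguments to *true*, *false* or *undef*. The precision order $\preceq$ puts *undef* below the other two values and is extended pointwise. On individuals it is equality. Variables take two-valued values, and negation and conjunction follow Kleene's strong tables. For $\mathsf E_2$ of type $\rho$, application is defined by
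$$[\![\mathsf E_1\,\mathsf E_2]\!]=\bigwedge\nolimits_{\preceq}\{[\![\mathsf E_1]\!](d)\mid d\in[\![\rho]\!],\ [\![\mathsf E_2]\!]\preceq d\}.\tag{1}$$

An *atom* is a predicate constant that is not built in, together with a full tuple of two-valued arguments. A three-valued interpretation of a set $A$ of atoms is a pair $(I,J)$ with $I\subseteq J\subseteq A$. Here $I$ contains the true atoms and $J$ the atoms that are not false. Thus $(I,J)\preceq(I',J')$ iff $I\subseteq I'$ and $J'\subseteq J$.

An *operator* is a $\preceq$-monotone map $\mathcal A=(\mathcal A_1,\mathcal A_2)$ on such pairs. The operator of a program gives each atom the largest truth value taken by a body of one of its rules, over all values of the existential variables.

For $I\subseteq K$, let $\mathrm{cl}(I,K)$ be the least $Y\supseteq K$ with $\mathcal A_2(I,Y)\subseteq Y$. It is the limit of the *stages* obtained from $K$ by iterating $Y\mapsto Y\cup\mathcal A_2(I,Y)$ and taking unions at limits. We write $\mathrm{cl}(I)$ for $\mathrm{cl}(I,I)$.

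**Definition 3.2.** A fixpoint $(I,J)$ of $\mathcal A$ is *stable* if $J=\mathrm{cl}(I)$ and $I$ is the least $X\subseteq J$ with $\mathcal A_1(X,J)\subseteq X$. The *well-founded fixpoint* is the $\preceq$-least stable fixpoint. For the operator of a program, these are its *three-valued stable models* and its *well-founded model*. A *stable model* is a three-valued stable model with $I=J$.

We use two facts of a familiar kind (Denecker and Vennekens 2007; Vennekens et al. 2006). We prove them because our operators need not map two-valued pairs to two-valued pairs.

**Lemma 3.1.** Let $I_0=\emptyset$, $J_\alpha=\mathrm{cl}(I_\alpha)$ and $I_{\alpha+1}=I_\alpha\cup\mathcal A_1(I_\alpha,J_\alpha)$, and take unions of the $I_\alpha$ at limits. The pairs $(I_\alpha,J_\alpha)$ increase in precision and converge to the well-founded fixpoint.

In particular, if $\mathcal A(I,J)=(G(I),G(J))$ for a monotone $G$, the well-founded fixpoint is two-valued and equals the least fixpoint of $G$.

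A set $A_0\subseteq A$ is a *splitting set* if the values of $\mathcal A(v)$ on $A_0$ depend only on the values of $v$ on $A_0$.

**Lemma 3.2.** Let $A_0$ be a splitting set. A pair $v$ is stable iff both of the following hold.

1. Its restriction to $A_0$ is stable for the restriction of $\mathcal A$.
2. Its remainder is stable for the operator obtained by freezing the atoms of $A_0$ at their values in $v$.

The well-founded fixpoint decomposes in the same way.

## 4 Eliminating Existential Variables

Lines 2–4 of Listing 1 are an instance of a general scheme. Let `t` be a predicate whose last argument `W` is a relation. In Listing 2, `Rs` stands for its other arguments and `Xs` for the arguments of `W`.

*Listing 2. The least solution of a condition.*
```
keep_t Rs W Xs :- W Xs.
keep_t Rs W Xs :- ~(t Rs W).
least_t Rs Xs  :- keep_t Rs (least_t Rs) Xs.
some_t Rs      :- t Rs (least_t Rs).
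```

**Lemma 4.1.** Fix two-valued values $\bar r$ for `Rs`, and call the atoms that Listing 2 defines for $\bar r$ *new*. Suppose that the atoms $\mathsf t\ \bar r\ W$ are two-valued in the well-founded model and lie in a splitting set without new atoms. Let $T$ be the set of those $W$ for which they are true.

If $T$ is empty or has a least element, then all new atoms are two-valued in the well-founded model, and $\mathsf{some}_{\mathsf t}\ \bar r$ is true iff $T\ne\emptyset$. In the second case, $\mathsf{least}_{\mathsf t}\ \bar r$ is the least element of $T$.

Listing 1 applies the lemma to the sets that contain `Y`. The resulting predicate can replace an existential variable even when the body of the rule is partially defined or recursive.

**Theorem 4.1.** From every program $\mathsf P$ of order at most $k$ one can construct a program $\mathsf P'$ of order at most $k+2$ without existential variables, with the following property. In every structure, restriction to the predicates of $\mathsf P$ is a bijection from the three-valued stable models of $\mathsf P'$ to those of $\mathsf P$. Under this bijection the stable models correspond, and so do the well-founded models.

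**Corollary 4.1.** Every relation definable in higher-order arithmetic is the meaning of a predicate in the well-founded model of a program over $\mathbb N$ that has no built-ins and no existential variables. This model is two-valued, and is therefore the unique stable model.

## 5 The Order Needed to Define a Quantifier

We now ask whether two extra orders are necessary. The simplest test case is the rule `ex :- s W`, where `s` is an input predicate.

**Definition 5.1.** Let $\mathsf s:\rho\to o$ be a distinguished built-in, the *input*, and fix the meanings of the other built-ins. A program over $\mathbb N$ *defines the quantifier over* $\rho$ if it has a constant $\mathsf{ex}:o$ with the following property. For every meaning $S\subseteq[\![\rho]\!]$ of $\mathsf s$, the well-founded model makes $\mathsf{ex}$ true if $S\neq\emptyset$ and false if $S=\emptyset$. For $\rho=\iota\to o$ we speak of the *set quantifier*.

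If $\rho$ has order $k$, Listing 1 defines the quantifier over $\rho$ at order $k+3$. A definition at a lower order has a strong consequence.

**Theorem 5.1.** Let $\rho$ have order $k\ge1$. Suppose that a definitional program of order at most $k+2$ defines the quantifier over $\rho$, using built-ins of order at most $k+1$ with fixed meanings $B$. Then every element of $[\![\rho]\!]$ is definable in set theory from ordinals, $B$, and finitely many objects of order less than $k$.

For the set quantifier, the conclusion is that every set of numbers is ordinal definable from $B$. Conversely, a well-ordering lets a program search for the first element of $S$, which is unique.

**Theorem 5.2.** There is a definitional second-order program that defines the set quantifier whenever its built-in $\mathsf{lt}$ is a strict well-ordering of $\mathcal P(\mathbb N)$. Its well-founded model is then two-valued.

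The ordinal definable sets have a definable well-ordering, so the two theorems give an exact criterion.

**Corollary 5.1.** Some definitional program of order two defines the set quantifier with ordinal definable built-ins of order at most two iff $\mathcal P(\mathbb N)$ has an ordinal definable well-ordering. The same equivalence holds for programs of order three.

In some models of set theory the well-ordering can itself be programmed, by the following proposition.

**Proposition 5.1.** Every $\Sigma^1_2$ relation between sets of numbers is defined by a definitional second-order program over $\mathbb N$ that has no built-ins and has a two-valued well-founded model.

A program $\mathsf P'$ is an *equivalent* of $\mathsf P$ over $\mathbb N$ if it has the same built-ins and, for all their meanings, the two well-founded models agree on the predicates of $\mathsf P$.

**Theorem 5.3.** Assume that ZFC is consistent.

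1. For no $k\ge2$ does ZFC prove that every program of order $k$ has a definitional equivalent of order at most $k+1$ over $\mathbb N$.
2. For $k=2$ this statement is independent of ZFC.
3. It is independent of ZFC whether a definitional second-order program with no built-in besides its input defines the set quantifier.

## 6 Templates and the Size of the Continuum

The program of Theorem 5.2 uses a recursion that changes its predicate argument. Many library definitions do not. An example is the rule `grounded A E X :- f A E (grounded A E) X` of Bogaerts et al. (2024), in which `A` and `E` stay fixed. The following class is modelled on such rules and on the template libraries of Dasseville et al. (2015).

**Definition 6.1.** A *template program* is a definitional program of order at most two whose predicates, apart from the built-ins, are partitioned into a sequence of *blocks*. Each block has a list $\overline{\mathsf R}$ of predicate variables and satisfies the following conditions.

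- Every head has the form $\mathsf p\ \overline{\mathsf R}\ \overline{\mathsf X}$, where $\overline{\mathsf X}$ are individual variables.
- Bodies contain no predicate of a later block. A predicate $\mathsf q$ of the same block occurs only in the term $\mathsf q\ \overline{\mathsf R}$.
- The block is labelled as a *macro* or as a *definition*. The bodies of a macro contain no predicate of its own block.

A block *calls* the earlier blocks whose predicates occur in its bodies. The *depth* of a macro is the largest depth of a block that it calls, or $0$ if it calls none. The depth of a definition is one more than this number. The depth of a program is the largest depth of its blocks.

For template programs even arbitrary second-order built-ins may be insufficient. What matters is the number of sets over which the quantifier ranges.

**Theorem 6.1.** For every $d\ge1$ the following are equivalent.

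1. Some template program of depth at most $d$ defines the set quantifier, with some choice of built-ins of order at most two.
2. $2^{\aleph_0}\le\aleph_d$.

No template program of depth $0$ defines the set quantifier.

In particular, depth one suffices iff the continuum hypothesis holds, and no depth suffices if $2^{\aleph_0}>\aleph_\omega$.

Intuitively, an individual variable can search a countable family of sets. To recognize the first element of $S$ in a well-ordering of length $\omega_{j+1}$, it is enough to search a family of size $\aleph_j$. Each use of Listing 2 therefore gains one cardinal. The harder half of the theorem says that no recursive definition gains more than one.

## 7 Related and Future Work

The closest earlier result is the elimination of existential predicate variables by Charalambidis et al. (2025). It applies to function-free programs and needs no extra order. Theorem 4.1 applies to all universes, and Theorem 5.3 shows that its cost cannot be lowered in ZFC. Our lower bounds concern the well-founded model. They do not apply to encodings that guess a witness and reason over many stable models.

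Rule (1) extends the ultimate approximations of Denecker et al. (2004) and Pelov et al. (2007). The semantics of Charalambidis et al. (2018), revisited by Pollaci et al. (2024), instead applies a predicate directly to a partial argument. The equilibrium semantics of Charalambidis et al. (2026) also treats application differently. Our constructions depend on (1), and we claim nothing about these alternatives.

Several ingredients have classical sources. Listing 1 combines Leibniz's definition of equality with the definition of quantifiers from equality used by Henkin (1963). Mapping every rejected candidate to the full relation resembles the saturation technique of Eiter and Gottlob (1995). The case of Theorem 5.3 for sets of numbers rests on the result of Feferman (1965) that $\mathcal P(\mathbb N)$ need not have a definable well-ordering. The easier half of Theorem 6.1 uses the iterated well-orderings behind Kuratowski's (1951) characterization of the alephs. The harder half is close in spirit to oracle constructions against witness finding, such as that of Buhrman and Thierauf (1996).

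Two questions remain open. We do not know whether, under $V=L$, every second-order program has a definitional equivalent of order two. We also do not know whether it is consistent that one extra order suffices for programs of order $k\ge3$.

## Appendix A Proofs of Section 3 and Section 4

*Proof of Lemma 3.1.* If $I\subseteq I'\subseteq\mathrm{cl}(I)$, then $\mathcal A_2(I',\mathrm{cl}(I))\subseteq\mathcal A_2(I,\mathrm{cl}(I))\subseteq\mathrm{cl}(I)$. Hence
$$\mathrm{cl}(I')\subseteq\mathrm{cl}(I).\tag{2}$$
Since $I_{\beta+1}\subseteq J_\beta$, induction on $\beta\ge\alpha$ with (2) gives $I_\beta\subseteq J_\beta\subseteq J_\alpha$. So the sequence increases in precision and reaches a limit $(I,J)$ with $J=\mathrm{cl}(I)$ and $\mathcal A_1(I,J)\subseteq I$.

Every element of $I$ lies in some $\mathcal A_1(I_\alpha,J_\alpha)$, so $\mathcal A_1(I,J)=I$. The set $Y=\mathcal A_2(I,J)$ satisfies $I\subseteq Y\subseteq J$ and $\mathcal A_2(I,Y)\subseteq Y$, so $Y=J$. Suppose that $X\subseteq J$ and $\mathcal A_1(X,J)\subseteq X$. If $I_\alpha\subseteq X$, then $(I_\alpha,J_\alpha)\preceq(X,J)$ and hence $I_{\alpha+1}\subseteq X$. Thus $I\subseteq X$, and $(I,J)$ is stable.

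Now let $(I',J')$ be stable and assume $I_\alpha\subseteq I'$. Put $X=I'\cap J_\alpha$. The pair $(X,X)$ is above both $(X,J')$ and $(I_\alpha,J_\alpha)$, so
$$\mathcal A_1(X,J')\subseteq\mathcal A_2(X,X)\subseteq\mathcal A_2(I_\alpha,J_\alpha)\subseteq J_\alpha .$$
Also $\mathcal A_1(X,J')\subseteq\mathcal A_1(I',J')=I'$. Stability gives $I'\subseteq X\subseteq J_\alpha$, and (2) gives $J'\subseteq J_\alpha$. So $(I_\alpha,J_\alpha)\preceq(I',J')$ and $I_{\alpha+1}\subseteq I'$. By induction, $(I,J)\preceq(I',J')$. ∎

*Proof of Lemma 3.2.* Being a fixpoint clearly decomposes as stated. For a fixpoint $(I,J)$, and for $X\subseteq J$ and $Y\supseteq I$, we have
$$\mathcal A_1(X,J)\subseteq\mathcal A_2(J,J)\subseteq J,\qquad \mathcal A_2(I,Y)\supseteq\mathcal A_1(I,I)\supseteq I .$$
So $\mathcal A_1(\cdot,J)$ and $\mathcal A_2(I,\cdot)$ are monotone maps on the lattices $[\emptyset,J]$ and $[I,A]$. Both have the form $(x,y)\mapsto(f(x),g(x,y))$, where $x$ is the part in $A_0$. The least fixpoint of such a map consists of the least fixpoint $x_0$ of $f$ and the least fixpoint of $g(x_0,\cdot)$. This proves the first claim.

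Let $w=(w_0,w_1)$ consist of the well-founded fixpoint on $A_0$ and that of the resulting frozen operator. It is stable, so the well-founded fixpoint $v=(v_0,v_1)$ satisfies $v\preceq w$. Since $v_0$ is stable, $v_0=w_0$. Then $v_1$ is stable for the same frozen operator, so $v_1=w_1$. ∎

*Proof of Lemma 4.1.* By Lemma 3.2 we may evaluate $\mathsf{keep}_{\mathsf t}\,\bar r$, $\mathsf{least}_{\mathsf t}\,\bar r$ and $\mathsf{some}_{\mathsf t}\,\bar r$ in this order, freezing the earlier values. The first is the two-valued function $G$ with $G(W)=W$ for $W\in T$ and with $G(W)$ the full relation otherwise. By (1), the operator for the second is
$$\mathcal A(I,J)=\Big(\bigcap_{I\subseteq W\subseteq J}G(W),\ \bigcup_{I\subseteq W\subseteq J}G(W)\Big).$$
If $T$ is empty, this operator makes every atom true.

Let $M$ be the least element of $T$. Then $M\subseteq G(W)$ for all $W$, so $M\subseteq I_1\subseteq J_0$. Since $G(M)=M$, it follows that $I_1=M$ and $J_1=\mathrm{cl}(M)=M$. In both cases the last rule gives the stated value. ∎

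*Proof of Theorem 4.1.* For each type $\rho$ of an existential variable, add a fresh copy of Listing 1. As $\rho$ has order at most $k-1$, the copy has order at most $k+2$. By Lemmas 4.1 and 3.2, its well-founded model is two-valued and $\mathsf{exists}$ denotes non-emptiness. This is therefore its only three-valued stable model, and we may freeze it.

Replace a rule $\mathsf p\ \overline{\mathsf R}\leftarrow\mathsf B$ that has an existential variable $\mathsf W$ by
$$\mathsf p\ \overline{\mathsf R}\leftarrow\mathsf{exists}\ (\mathsf b\ \overline{\mathsf R}),\qquad \mathsf b\ \overline{\mathsf R}\ \mathsf W\leftarrow\mathsf B,$$
where $\mathsf b$ is fresh. This removes one existential variable, so it suffices to treat one such step.

For an interpretation $v$ of the old atoms, let $\mathcal B(v)$ be the values produced by the rule for $\mathsf b$, and $\mathcal C(v)$ those produced by the unchanged rules. For a set $Y$ of $\mathsf b$-atoms, let $h(Y)=\{\mathsf p\,\bar r\mid \mathsf b\,\bar r\,d\in Y\text{ for some }d\}$. The old operator is
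$$\mathcal A_i(v)=\mathcal C_i(v)\cup h(\mathcal B_i(v)),\qquad i=1,2.$$
By (1), $\mathsf{exists}$ is true of a partial set iff some entry is true, and false iff all entries are false. So if $w=(w_1,w_2)$ interprets the $\mathsf b$-atoms, the new operator at $(v,w)$ has components $\mathcal C_i(v)\cup h(w_i)$ on the old atoms and $\mathcal B_i(v)$ on the new ones. Its fixpoints are the pairs $(v,\mathcal B(v))$ where $v=(I,J)$ is a fixpoint of $\mathcal A$.

Consider the minimality condition on the true atoms in Definition 3.2. If the old part is $X\subseteq J$, the least possible new part is $\mathcal B_1(X,J)$. It lies within the upper bound, because $\mathcal B_1(X,J)\subseteq\mathcal B_2(J,J)\subseteq\mathcal B_2(v)$. With this choice the requirement on $X$ is exactly $\mathcal A_1(X,J)\subseteq X$.

The closure condition is symmetric. For $X\supseteq I$ the least possible new part is $\mathcal B_2(I,X)$, which includes $\mathcal B_1(I,I)$ and hence $\mathcal B_1(v)$. The requirement on $X$ is $\mathcal A_2(I,X)\subseteq X$.

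Thus $(v,\mathcal B(v))$ is stable iff $v$ is. Since $\mathcal B$ is $\preceq$-monotone and is two-valued on two-valued $v$, the remaining claims follow. ∎

*Proof of Corollary 4.1.* Define addition and multiplication by the usual positive rules. Introduce one predicate for each subformula of the defining formula, with non-recursive rules and with existential variables for the quantifiers. By Lemmas 3.1 and 3.2, the well-founded model is two-valued and gives each predicate its intended meaning. Apply Theorem 4.1. ∎

## Appendix B Proofs of Section 5

*Proof of Theorem 5.1.* Call a set *tame* if it is definable from ordinals, $B$, and finitely many objects of order less than $k$. As for ordinal definability, the reflection theorem makes tameness expressible with the parameter $B$, and anything definable from tame sets is tame (Jech 2003). Let $S$ be the set of elements of $[\![\rho]\!]$ that are not tame. The set $S$ itself is tame. We show that $\mathsf{ex}$ cannot be false for the input $\emptyset$ and true for the input $S$. It follows that $S=\emptyset$.

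Call two truth values *opposite* if one is true and the other false. Define a relation $\sim$ by induction on types. On individuals it is equality. For three-valued objects of a predicate type, let $f\sim g$ if both are tame and $f(\bar d)$, $g(\bar e)$ are not opposite whenever $\bar d,\bar e$ are two-valued and $d_i\sim e_i$ for all $i$.

All objects of order less than $k$ are tame. By induction on types, two-valued objects of order at most $k$ are therefore related iff they are equal and tame. Consequently, objects of order at most $k+1$ are related iff they are tame and are not opposite at any tame tuple. In particular $\emptyset\sim S$, and each fixed built-in is related to itself.

*Extensions.* Let $f\sim g$ have order at most $k+1$. Obtain $d$ from $f$ by making each undefined entry true if it is true in $g$, and false otherwise. Obtain $e$ from $g$ symmetrically. Then $d$ and $e$ are tame two-valued extensions of $f$ and $g$. They agree at all tame tuples, so $d\sim e$.

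*Terms.* Suppose that two interpretations give related values to every predicate constant, and two states give related values to every variable. We claim that every term has related values. These values are tame, being definable from those of the symbols in the term. In an application $\mathsf E_1\mathsf E_2$, the argument has order at most $k+1$, so its two values have related two-valued extensions $d\sim e$. If $f\sim g$ are the values of $\mathsf E_1$, then $f(d)\sim g(e)$. By (1), the values of the application are $\preceq f(d)$ and $\preceq g(e)$, so they are related too. This proves the claim. Hence no rule body has opposite values on the two sides.

*Stages.* Let $v_\alpha$ and $v'_\beta$ be the sequences of Lemma 3.1 for the inputs $\emptyset$ and $S$. All their members are tame. We show by induction on the pair $(\alpha,\beta)$ that they give related values to every predicate.

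Suppose that $\bar d\sim\bar e$, that $\mathsf p\,\bar d$ is true in $v_\alpha$, and that $\mathsf p\,\bar e$ is false in $v'_\beta$. The other case is symmetric. For some $\gamma<\alpha$, some body for $\mathsf p$ is true in $v_\gamma$, with the head variables bound to $\bar d$. The program is definitional, so the remaining variables are bound to numbers. An atom that is false in $v'_\beta$ has only false bodies in $v'_\beta$, by the definition of $\mathrm{cl}$. So the same body is false in $v'_\beta$, with $\bar e$ and the same numbers. This contradicts the induction hypothesis for $(\gamma,\beta)$ and the claim about terms.

In particular, the two well-founded values of $\mathsf{ex}$ are not opposite. ∎

*Proof of Theorem 5.2.* Take the following rules, together with Listing 2 for `first` and for `min`.
```
first R W :- lt W R, s W, ~(some_first W).
min W     :- s W, ~(some_first W).
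ex        :- some_min.
```
For a set $r$, let $A_r$ consist of the atoms of `first`, `keep_first`, `least_first` and `some_first` whose first argument precedes $r$. The first body is false unless `W` precedes `R`, so $A_r$ is a splitting set.

We show by transfinite induction that the atoms with first argument $r$ are two-valued, and that $\mathsf{some}_{\mathsf{first}}\ r$ is true iff $S$ has an element before $r$. By the induction hypothesis and Lemma 3.2, $\mathsf{first}\ r\ W$ is two-valued. It is true iff $W$ is the first element of $S$ and precedes $r$. At most one $W$ qualifies, so Lemma 4.1 completes the step.

It follows that `min` holds exactly of the first element of $S$, if there is one. Apply Lemma 4.1 once more. ∎

*Proof of Proposition 5.1.* We use two classical results (Moschovakis 2009).

- By Kleene's normal form, for each $\Pi^1_1$ relation $Q$ there is an arithmetical relation $C$ such that $Q(\bar r)$ holds iff there is no infinite sequence $0=n_0,n_1,\dots$ with $C(\bar r,n_i,n_{i+1})$ for all $i$.
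- By the Novikov–Kondo–Addison theorem, every $\Sigma^1_2$ relation has the form $\exists W\,Q(\bar r,W)$, where $Q$ is $\Pi^1_1$ and each $\bar r$ has at most one witness $W$.

Arithmetical relations with set parameters have two-valued definitional second-order programs, with one predicate for each subformula. So there is a predicate $\mathsf{step}$ such that $\mathsf{step}\ \bar r\ Y\ m$ holds iff every $n$ with $C(\bar r,m,n)$ belongs to $Y$. Add the rule
$$\mathsf{acc}\ \overline{\mathsf R}\ \mathsf X\leftarrow\mathsf{step}\ \overline{\mathsf R}\ (\mathsf{acc}\ \overline{\mathsf R})\ \mathsf X .$$
Since $\mathsf{step}$ is monotone in $Y$, rule (1) and Lemma 3.1 show that $\mathsf{acc}\ \bar r$ is its least fixpoint. This is the set of numbers from which no infinite sequence starts. Hence $\mathsf{acc}\ \overline{\mathsf R}\ 0$ defines $Q$.

Thus every $\Pi^1_1$ relation is definable. Apply Lemma 4.1 to the relation $Q$ given by the second result. ∎

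*Proof of Theorem 5.3.* For the negative statements, put $j=k-1\ge1$, and let $\rho_0=\iota$ and $\rho_{i+1}=\rho_i\to o$. We use standard facts about $L$ and forcing (Jech 2003).

In $L$, a domain of order $i$ has size at most $\aleph_i$, and $X=[\![\rho_{j-1}]\!]$ has size $\aleph_{j-1}$. Force over $L$ with the partial functions from $X$ to $\{0,1\}$ of size less than $\aleph_{j-1}$. This adds no subsets of ground-model sets of size less than $\aleph_{j-1}$, and hence no objects of order less than $j$. The forcing is weakly homogeneous, so every subset of $X$ that is definable in the extension from parameters in $L$ belongs to $L$.

The generic subset of $X$ is therefore an object of type $\rho_j$ that is not definable from ordinals and objects of order less than $j$. By Theorem 5.1, in this extension the order-$k$ program `ex :- s W`, with $\mathsf W:\rho_j$, has no definitional equivalent of order at most $j+2=k+1$. This proves the first item and one half of each of the others.

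Now assume $V=L$. Then $\mathcal P(\mathbb N)$ has a $\Sigma^1_2$ well-ordering (Jech 2003). Define $\mathsf{lt}$ by Proposition 5.1 and freeze it. Theorem 5.2 gives a definitional second-order program for the set quantifier, which completes the third item.

Next replace $\mathsf s$ by an additional parameter of all predicates introduced in the proof of Theorem 5.2, passed on unchanged. The atoms for each value of this parameter form a splitting set. We obtain a third-order program with a two-valued well-founded model that defines $\mathsf{exists}$ for $\rho=\iota\to o$.

In a second-order program, each existential predicate variable $\mathsf W$ has a type $\iota^n\to o$. Replace it by $\mathsf{dec}\ \mathsf W'$, where $\mathsf W':\iota\to o$ and $\mathsf{dec}$ is an arithmetically defined map from sets onto $n$-ary relations. Once $\mathsf{dec}$ is frozen, the operator is unchanged. Now eliminate $\mathsf W'$ as in the proof of Theorem 4.1, using the third-order $\mathsf{exists}$. This completes the second item. ∎

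## Appendix C Proofs of Section 6

Throughout this appendix, $\Omega=\mathcal P(\mathbb N)$. We begin with the construction.

*Proof that 2 implies 1 in Theorem 6.1.* For each tuple $\bar r$ of $j\le d$ sets we define $\Omega_{\bar r}\subseteq\Omega$ of size at most $\aleph_{d-j}$. For the empty tuple it is $\Omega$. For $j<d$, well-order $\Omega_{\bar r}$ in type at most $\omega_{d-j}$. Let $\Omega_{\bar rW}$ be the set of predecessors of $W$ if $W\in\Omega_{\bar r}$, and let it be empty otherwise.

Let the built-in $\mathsf{in}_j\ \bar r\ W$ express $W\in\Omega_{\bar r}$. For tuples of length $d$ the set $\Omega_{\bar r}$ is countable. Choose a built-in $\mathsf{enum}$ such that each of its members is $\mathsf{enum}\ \bar r\ n$ for some number $n$. Take the rules
$$\begin{aligned}
\mathsf{ex}_d\ \overline{\mathsf R}&\leftarrow \mathsf{in}_d\ \overline{\mathsf R}\ (\mathsf{enum}\ \overline{\mathsf R}\ \mathsf N),\ \mathsf s\ (\mathsf{enum}\ \overline{\mathsf R}\ \mathsf N),\\
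\mathsf{first}_j\ \overline{\mathsf R}\ \mathsf W&\leftarrow \mathsf{in}_j\ \overline{\mathsf R}\ \mathsf W,\ \mathsf s\ \mathsf W,\ {\sim}(\mathsf{ex}_{j+1}\ \overline{\mathsf R}\ \mathsf W)\qquad(j<d).
\end{aligned}$$
Add Listing 2 for each $\mathsf{first}_j$, writing $\mathsf{ex}_j$ for $\mathsf{some}_{\mathsf{first}_j}$.

By downward induction on $j$, the atom $\mathsf{ex}_j\ \bar r$ is two-valued and is true iff $S$ meets $\Omega_{\bar r}$. Indeed, $\mathsf{first}_j\ \bar r$ holds only of the first element of $S\cap\Omega_{\bar r}$, so Lemma 4.1 applies. The $d$ predicates $\mathsf{least}_{\mathsf{first}_j}$ are the only definitions, and all other blocks are macros. So the program has depth $d$, and $\mathsf{ex}_0$ is as required. ∎

For the converse, fix a template program and its built-ins. We call subsets of $\Omega$ *inputs*, and write $\mathrm{WF}^S$ for the well-founded model on the input $S$. An *instance* of a block is the countable set of its atoms with fixed values for $\overline{\mathsf R}$. By Lemma 3.2, $\mathrm{WF}^S$ on an instance is the well-founded fixpoint of the operator $\mathcal A^S$ obtained by freezing the earlier blocks.

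A *test of depth at most* $d$ is a function of $S$ of one of two kinds: the truth value of $W\in S$ for a fixed $W$, or $\mathrm{WF}^S(a)$ for a fixed atom $a$ of a definition of depth at most $d$. For a set $F$ of tests, put
$$N_F(S)=\{S'\mid f(S')\preceq f(S)\text{ for all }f\in F\}.$$
A set $\Phi$ of inputs is $d$-*open* if each $S\in\Phi$ has a countable set $F$ of tests of depth at most $d$ with $N_F(S)\subseteq\Phi$. Countable intersections of $d$-open sets are $d$-open. A truth-valued function $g$ on inputs is $d$-*local* if $\{S'\mid g(S')\preceq g(S)\}$ is $d$-open for every $S$.

**Lemma C.1.** Suppose that a block calls only blocks of depth at most $d$. For every interpretation $v$ and atom $a$ of one of its instances, $S\mapsto\mathcal A^S(v)(a)$ is $d$-local. Moreover, $S\mapsto\mathrm{WF}^S(a)$ is $d$-local for every atom $a$ of a block of depth at most $d$.

*Proof.* We use induction along the sequence of blocks. The second claim is immediate for definitions. For macros it follows from the first, because their operators do not depend on $v$.

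A $\preceq$-monotone function of countably many $d$-local functions is $d$-local. This covers connectives and existential individual variables. It remains to treat, by induction on terms, the entries of terms of order one. Each such term has countably many entries.

If the head of the term is a variable or a predicate of the same block, its entries do not depend on $S$. Otherwise, by (1), an entry is the meet of the values $\mathsf h\,\bar d$, where $\mathsf h$ is the head and $\bar d$ ranges over the two-valued extensions of the arguments. Each $\mathsf h\,\bar d$ is $d$-local, being constant, a membership test, or an atom of a called block.

Given $S$, choose at most two tuples $\bar d$ whose values already have this meet. Consider the inputs $S'$ at which these values, and all entries of the arguments, are at most as precise as at $S$. They form a $d$-open set containing $S$. At each such $S'$ the chosen tuples are still extensions of the arguments, so the meet is at most as precise as at $S$. ∎

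We next describe tests of depth $d+1$ by $d$-open sets. Fix an input $S_0$ and a countable set $F$ of tests of depth at most $d+1$. Let $A$ be the union of the instances of depth exactly $d+1$ to which $F$ refers. These instances do not depend on one another, so together they have a single operator $\mathcal A^S$. Since $A$ is countable, Lemma C.1 shows that each set
$$O(S,v)=\{S'\mid\mathcal A^{S'}(v)\preceq\mathcal A^S(v)\}$$
is $d$-open.

Let $(I^*_\beta,J^*_\beta)$ be the sequence of Lemma 3.1 for $S_0$, with limit $(I^*,J^*)$. For each $S$ we define a truncated construction, which may not become more precise than $(I^*,J^*)$. For $\alpha<\omega_1$, put
$$H^S_0=\emptyset,\qquad K^S_\alpha=\mathrm{cl}^S(H^S_\alpha,J^*),\qquad H^S_{\alpha+1}=H^S_\alpha\cup\big(I^*\cap\mathcal A^S_1(H^S_\alpha,K^S_\alpha)\big),$$
with unions at limits. For $a\in A$, let $\Phi_{\alpha,a}=\{S\mid a\notin H^S_\alpha\}$.

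**Lemma C.2.**

1. Each $\Phi_{\alpha,a}$ is $d$-open.
2. For every increasing sequence $t=(t_\alpha)_{\alpha<\omega_1}$ of subsets of $I^*$ there is a $d$-open set $M_t$ containing $S_0$ such that every $S\in M_t$ with $H^S=t$ belongs to $N_F(S_0)$.

*Proof.* We use repeatedly that an increasing transfinite sequence of subsets of $A$ has only countably many distinct members.

For the first claim, let $S\in\Phi_{\alpha,a}$. Intersect the sets $O(S,(H^S_\beta,Y))$ for all $\beta<\alpha$ and all stages $Y$ of $\mathrm{cl}^S(H^S_\beta,J^*)$. This gives a $d$-open set containing $S$. Let $S'$ belong to it. We show by induction that $H^{S'}_\beta\subseteq H^S_\beta$ for $\beta\le\alpha$.

Assume this for some $\beta<\alpha$. If a stage $Y$ is contained in $K^{S'}_\beta$, as the first stage $J^*$ is, then
$$\mathcal A^S_2(H^S_\beta,Y)\subseteq\mathcal A^{S'}_2(H^S_\beta,Y)\subseteq\mathcal A^{S'}_2(H^{S'}_\beta,K^{S'}_\beta)\subseteq K^{S'}_\beta .$$
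Hence $K^S_\beta\subseteq K^{S'}_\beta$, and
$$\mathcal A^{S'}_1(H^{S'}_\beta,K^{S'}_\beta)\subseteq\mathcal A^{S'}_1(H^S_\beta,K^S_\beta)\subseteq\mathcal A^S_1(H^S_\beta,K^S_\beta).$$
This completes the induction, so $S'\in\Phi_{\alpha,a}$.

For the second claim, let $F'$ consist of the tests in $F$ of depth at most $d$. Let $M_t$ be the intersection of $N_{F'}(S_0)$ with the following countably many sets:

- $O(S_0,(X,X))$ for all $X=t_\alpha\cup I^*_\beta$;
- $O(S_0,(I^*,Y))$ for all stages $Y$ of $\mathrm{cl}^{S_0}(I^*)=J^*$.

Let $S\in M_t$ satisfy $H^S=t$, and let $(I_\alpha,J_\alpha)$ be the sequence of Lemma 3.1 for $S$. We show by induction that $I_\alpha=t_\alpha$ and $J^*\subseteq J_\alpha$. Assume $I_\alpha=t_\alpha$.

First, $I^*_\beta\subseteq J_\alpha$ by induction on $\beta$. If this holds for $\beta$, put $X=t_\alpha\cup I^*_\beta$. The pair $(X,X)$ is above both $(I^*_\beta,J^*_\beta)$ and $(I_\alpha,J_\alpha)$, so
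$$\mathcal A^{S_0}_1(I^*_\beta,J^*_\beta)\subseteq\mathcal A^{S_0}_2(X,X)\subseteq\mathcal A^S_2(X,X)\subseteq\mathcal A^S_2(I_\alpha,J_\alpha)\subseteq J_\alpha .$$
Thus $I^*\subseteq J_\alpha$. Next, if a stage $Y$ of $\mathrm{cl}^{S_0}(I^*)$ is contained in $J_\alpha$, then
$$\mathcal A^{S_0}_2(I^*,Y)\subseteq\mathcal A^S_2(I^*,Y)\subseteq\mathcal A^S_2(I_\alpha,J_\alpha)\subseteq J_\alpha .$$
So $J^*\subseteq J_\alpha$, and therefore $J_\alpha=K^S_\alpha$. Finally,
$$\mathcal A^S_1(I_\alpha,J_\alpha)\subseteq\mathcal A^S_1(I^*,J^*)\subseteq\mathcal A^{S_0}_1(I^*,J^*)=I^* ,$$
which gives $I_{\alpha+1}=H^S_{\alpha+1}=t_{\alpha+1}$.

It follows that $\mathrm{WF}^S\preceq(I^*,J^*)$ on $A$. Together with $S\in N_{F'}(S_0)$, this gives $S\in N_F(S_0)$. ∎

For $B\subseteq\Omega$, write $[S|B]$ for the set of inputs that agree with $S$ on $B$. The next lemma is the combinatorial core of the proof. Only its first part is needed for the theorem, and the second keeps the induction going.

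**Lemma C.3.** Let $\Phi$ be $d$-open and let $S_0\in\Phi$.

(a) For every $B\subseteq\Omega$ there are $S\in[S_0|B]$ and $D\subseteq\Omega$ with $|D|\le\aleph_d$ and $[S|B\cup D]\subseteq\Phi$.

(b) Let $(B_u)_{u<\omega_{d+1}}$ be an increasing sequence of subsets of $\Omega$, and let $S'_u\in[S_0|B_u]$ for each $u$. Then $\Phi$ meets $[S'_u|B_{u+1}]$ for some $u$.

*Proof.* We use induction on $d$. If $d=0$, then $\Phi\supseteq[S_0|Q]$ for a countable $Q$, which gives (a). For (b), choose $u$ such that $B_{u+1}\setminus B_u$ is disjoint from $Q$. The input that agrees with $S'_u$ on $B_{u+1}$ and with $S_0$ elsewhere belongs to $\Phi$.

Assume the lemma for $d$, and put $\lambda=\aleph_{d+1}$. Call a set of inputs *robust at* $(S,B)$ if it meets $[S|B\cup E]$ for every $E$ with $|E|\le\lambda$.

*Claim 1. If $\Psi_0,\Psi_1,\dots$ are $d$-open and robust at $(S,B)$, then their intersection meets $[S|B]$.*

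Fix $j$. We show that there are $B'\supseteq B$ and $S'\in[S|B]$ such that $[S'|B']\subseteq\Psi_j$ and all $\Psi_i$ are robust at $(S',B')$. Repeating this for $j=0,1,\dots$ gives an increasing sequence of partial specifications of an input. Any input that meets them all proves the claim.

Suppose that there is no such pair. We build an increasing sequence $(B_u)_{u\le\lambda}$ with $B_0=B$ and $|B_u\setminus B|\le\lambda$, taking unions at limits. Given $B_u$, robustness provides a member of $\Psi_j\cap[S|B_u]$. Applying (a) to it, we get $S'_u\in[S|B_u]$ and $D_u$ of size at most $\aleph_d$ with $[S'_u|B_u\cup D_u]\subseteq\Psi_j$. By supposition, some $\Psi_{i(u)}$ is not robust at $(S'_u,B_u\cup D_u)$. So we can add at most $\lambda$ elements to $B_u\cup D_u$ and obtain $B_{u+1}$ with
$$\Psi_{i(u)}\cap[S'_u|B_{u+1}]=\emptyset .\tag{3}$$

Some $i$ equals $i(u)$ for $\lambda$ many $u$. By robustness, choose $T\in\Psi_i\cap[S|B_\lambda]$. Then $S'_u\in[T|B_u]$ for all $u<\lambda$. Apply (b) to $\Psi_i$, $T$ and the subsequence of those $u$ with $i(u)=i$. For one such $u$, the set $\Psi_i$ meets $[S'_u|B_{u'}]$, where $u'$ is the next index in the subsequence. Since $B_{u'}\supseteq B_{u+1}$, this contradicts (3) and proves Claim 1.

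Now let $\Phi$ be $(d+1)$-open and $S_0\in\Phi$. Choose $F$ with $N_F(S_0)\subseteq\Phi$, and form the sets $\Phi_{\alpha,a}$ of Lemma C.2. There are at most $\aleph_1\le\lambda$ of them.

*Claim 2. Let $C\subseteq C'$, and suppose that each $\Phi_{\alpha,a}$ is disjoint from $[S_0|C]$ or is robust at $(S_0,C')$. Then there is a $d$-open set $\Theta$ that meets $[S_0|C']$ and satisfies $\Theta\cap[S_0|C]\subseteq\Phi$.*

Let $t_\alpha$ be the intersection of the sets $H^S_\alpha$ over all $S\in[S_0|C]$. This is an increasing sequence of subsets of $I^*$, so it is constant from some countable $\gamma$ on. Put
$$\Theta=M_t\cap\bigcap\{\Phi_{\alpha,a}\mid\alpha\le\gamma+1,\ a\in A\setminus t_\alpha\}.$$
Each $\Phi_{\alpha,a}$ in this countable intersection meets $[S_0|C]$, and is therefore robust at $(S_0,C')$. The set $M_t$ is robust there because it contains $S_0$. By Claim 1, $\Theta$ meets $[S_0|C']$.

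If $S\in\Theta\cap[S_0|C]$, then $H^S_\alpha=t_\alpha$ for $\alpha\le\gamma+1$. In particular $H^S_\gamma=H^S_{\gamma+1}$, so $H^S$ is constant from $\gamma$ on and equals $t$. By Lemma C.2, $S\in\Phi$. This proves Claim 2.

*Part (a) for $d+1$.* For each $\Phi_{\alpha,a}$ that is not robust at $(S_0,B)$, choose a set $E$ that witnesses this. Let $Z$ be the union of these sets, so $|Z|\le\lambda$. The other sets $\Phi_{\alpha,a}$ remain robust at $(S_0,B\cup Z)$. Hence Claim 2 applies with $C=C'=B\cup Z$.

Apply (a) for $d$ to $\Theta$, a member of $\Theta\cap[S_0|C]$, and $C$. We get $S\in[S_0|C]$ and $D$ with $|D|\le\aleph_d$ and
$$[S|B\cup Z\cup D]\subseteq\Theta\cap[S_0|C]\subseteq\Phi .$$
Since $|Z\cup D|\le\aleph_{d+1}$, this is as required.

*Part (b) for $d+1$.* The sequence now has length $\lambda^+$. For each $\Phi_{\alpha,a}$ that fails to be robust at $(S_0,B_u)$ for some $u$, choose such an index $u$ and a witness $E$. Let $Z$ be the union of the witnesses, so $|Z|\le\lambda$. Since $\lambda^+$ is regular, there is $u_1<\lambda^+$ above all chosen indices such that $Z$ is disjoint from $B_{u+1}\setminus B_u$ for all $u\ge u_1$.

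Let $u_2$ be the ordinal sum $u_1+\lambda$. Claim 2 applies with $C=B_{u_1}\cup Z$ and $C'=B_{u_2}\cup Z$. Choose $T\in\Theta\cap[S_0|C']$.

For $u_1\le u<u_2$, let $T_u$ agree with $S'_u$ on $B_{u+1}$ and with $S_0$ elsewhere. It differs from $S_0$ only within $B_{u+1}\setminus B_u$, so $T_u\in[T|B_u\cup Z]$. Apply (b) for $d$ to $\Theta$, $T$, the sets $B_u\cup Z$ and the inputs $T_u$. For some $u$ we get a member of $\Theta\cap[T_u|B_{u+1}\cup Z]$. It belongs to $[S_0|C]$, and hence to $\Phi$. It also belongs to $[S'_u|B_{u+1}]$. ∎

*Proof of the remaining claims of Theorem 6.1.* Let a template program of depth at most $d$, with $d\ge0$, define the set quantifier. By Lemma C.1, the set
$$\Phi=\{S\mid\mathrm{WF}^S(\mathsf{ex})\preceq\mathrm{WF}^\emptyset(\mathsf{ex})\}$$
is $d$-open. Its only member is $\emptyset$. By Lemma C.3(a), it includes some $[S|D]$ with $|D|\le\aleph_d$. The set $[S|D]$ has a single member only if $D=\Omega$. Hence $2^{\aleph_0}\le\aleph_d$, which is impossible for $d=0$. ∎
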